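# Uniform Plots: Why t-SNE Draws Point Counts Instead of Data Density

Claude

*Autonomous unpublished manuscript*

## Abstract

t-SNE balances two terms: (i) an attraction between neighbours, and (ii) a repulsion between all pairs. Users have long observed that the size of a cluster in the plot tracks its number of points and hides its density. We prove this magnification law in three settings. For the continuum t-SNE energy of Calder, Huang, Murray and Pickarski, near-minimizers in the plane have Jacobian determinant nearly proportional to the data density. This settles the existence problem for that energy in all equal dimensions $d=m\ge2$: a minimizer exists exactly when $d=2$ and the density is the Jacobian of an injective conformal map. For the actual loss at fixed perplexity, near-optimal plots have asymptotically the same mean plot density on every region, whatever the data density. For arbitrary finite data, every local minimum obeys the law up to explicit factors. In particular, an isolated cluster is at most twice as dense as the plot average.

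## 1 Introduction

t-SNE [2] draws tight and diffuse clusters at similar densities. This is a standard warning to users [4], and it has motivated corrected versions of t-SNE and UMAP [5, 6]. The usual explanation is that perplexity calibration removes the local scale of the input. That explanation describes the affinities, but does not determine what the non-convex optimization does with them. In the theory of self-organizing maps, the missing statement is called a *magnification law* [7].

> *How much of the plot does t-SNE give to each region of the data?*

Existing theory covers cluster recovery [8, 9], exaggeration and collapse [10, 11], critical points [12] and large-sample limits [13, 14]. We know of no magnification law for planar t-SNE plots. The closest work is by Calder, Huang, Murray and Pickarski [15], who derive a continuum energy for maps from $\mathbb R^d$ to $\mathbb R^m$. They prove that it has a unique smooth minimizer when $d=m=1$ and no minimizer when $d>m$. This leaves a second question.

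> *Does the continuum energy have a minimizer when $d=m\ge2$?*

We approach both questions through an idea of Balestriero, Ballas, Rabbat and LeCun [1]. If an anti-collapse term makes an embedding uniform, the change of variables formula forces the encoder's Jacobian to carry the data density. t-SNE is known to be a relative of contrastive learning [16], but it prescribes no output distribution. We show that **its repulsion selects the uniform one, so that plot area is proportional to probability mass**. Section 2.2 proves this in the continuum and answers the second question. Sections 2.3 and 2.4 treat the loss used in practice.

## 2 The Magnification Law of t-SNE

We first define the quantities being compared. We then move from the continuum energy to near-optimal plots of samples, and finally to local minima on arbitrary data.

### 2.1 Preliminaries: Density and Area in a Plot

Each data point $x_i$ has a probability vector $p_{\cdot|i}$ on the other points. For a plot $y_1,\dots,y_n\in\mathbb R^2$, set

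$$p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad w_{ij}=\frac1{1+|y_i-y_j|^2},\qquad Z=\sum_{i,j}w_{ij},\qquad q_{ij}=\frac{w_{ij}}Z .$$

Sums over pairs always run over ordered pairs of distinct indices. The t-SNE loss is

$$\mathcal L(y)=\sum_{i,j}p_{ij}\log\frac{p_{ij}}{q_{ij}}=\text{const}+\underbrace{\sum_{i,j}p_{ij}\log\frac1{w_{ij}}}_{\text{attraction}}+\underbrace{\log Z}_{\text{anti-collapse}}.$$

We measure a plot with two statistics:

$$v_i=n\sum_jq_{ij},\qquad a_i=\sum_jp_{j|i}\log(1+|y_i-y_j|^2).$$

The **plot density** $v_i$ is the Cauchy-kernel density at $y_i$, normalized to have mean one. The statistic $a_i$ is the log-area over which the neighbours of $x_i$ are drawn. Write $\bar v(A)$ and $\bar a(A)$ for their averages over an index set $A$. The **kernel area** of $A$ is its number of points divided by their mean unnormalized density:

$$\operatorname{Area}(A)=\frac{|A|^2}{\sum_{i\in A}\sum_jw_{ij}}=\frac nZ\cdot\frac{|A|}{\bar v(A)}.$$

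Area is therefore proportional to point count exactly when $\bar v$ is constant.

### 2.2 In the Continuum, the Jacobian Is the Data Density

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. Let $\rho$ be a probability density on $\Omega$, bounded above and away from zero, and write $\mathbb E$ for expectation under $\rho$. Call $T:\Omega\to\mathbb R^m$ *admissible* if it is Lipschitz and pushes $\rho$ to a density $\rho_Y\in L^2$.

For $m\ge2$, the energy of [15] is $\mathcal E=\mathcal A+\mathcal R$, where

$$\mathcal A[T]=\mathbb E\operatorname*{avg}_{|e|=1}\log|DT\,e|^2,\qquad
\mathcal R[T]=\begin{cases}\log\|\rho_Y\|_2^2,&m=2,\\[2pt] \log\displaystyle\iint\frac{\rho_Y(y)\rho_Y(y')}{|y-y'|^2}\,dy\,dy',&m\ge3.\end{cases}$$

As noted in [15], the input bandwidths contribute only an additive constant, which we have dropped. The results of this section thus hold with or without perplexity calibration.

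For $m=2$, the normalized plot density is $v(x)=\rho_Y(Tx)/\|\rho_Y\|_2^2$, and $\mathbb Ev=1$.

**Lemma 1.** *Let $d\ge2$ and $m=2$, and let $T$ be admissible with finite energy. The infimum over bi-Lipschitz maps $S$ of the plane satisfies*

$$\inf_S\mathcal E[S\circ T]\le\mathcal E[T]-\mathbb E[-\log v].$$

*If no such $S$ lowers the energy by more than $\varepsilon$, then $\mathbb E|v-1|\le\sqrt{2\varepsilon}$.* (Proof in A.1.)

Lemma 1 supplies the uniform output that the argument of [1] needs. Let $\sigma_1\ge\sigma_2$ be the singular values of $DT$. When $\sigma_2>0$ almost everywhere, the coarea formula gives

$$\rho_Y(y)=\int_{T^{-1}(y)}\frac{\rho}{\sigma_1\sigma_2}\,d\mathcal H^{d-2}.\tag{1}$$

So $\sigma_1\sigma_2$ must compensate for $\rho$ on each level set. For $d=2$ this determines the Jacobian itself.

**Theorem 1.** *Let $d=m=2$.*

1. *The infimum of $\mathcal E$ over admissible maps is $\int\rho\log\rho$.*
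2. *If $\mathcal E[T]\le\int\rho\log\rho+\varepsilon$, then with $c=-\log\|\rho_Y\|_2^2$,*
$$\mathbb E\,\big|\log|\det DT|-\log\rho-c\,\big|\le\varepsilon+\sqrt{2\varepsilon}.$$
3. *A minimizer exists if and only if $\rho=|F'|^2$ almost everywhere for an injective holomorphic $F$. The minimizers are then the compositions of $F$ with similarities of the plane.*

*If $d=m\ge3$, the infimum is $-\infty$ and is not attained.* (Proof in A.2.)

The quantity $\log|\det DT|$ is the JEPA-SCORE of [1], evaluated on a t-SNE map. Part 3 requires $\log\rho$ to be harmonic. Hence **no continuous density with a strict interior mode admits a minimizer**.

### 2.3 Optimal Plots Give Every Region the Same Density

The continuum energy is derived for fixed smooth maps, whereas the actual loss allows a plot to tear at every scale. The law survives this freedom.

**Data assumption.** The points are i.i.d. from a law $\mu$ with an arbitrary density $\rho$ on $\mathbb R^d$. For a fixed $k$, each $p_{\cdot|i}$ is supported on the $k$ nearest neighbours of $x_i$. It is a fixed measurable function of the ratios of the distances to them. This includes the perplexity-calibrated affinities of Barnes–Hut t-SNE [3] and uniform nearest-neighbour affinities.

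**Theorem 2.** *Suppose $\mathcal L(y)-\inf\mathcal L\to0$ in probability. Let $S$ be a Borel set with $\mu(S)>0$, and let $I=\{i:x_i\in S\}$. Then, in probability,*

$$\bar v(I)\to1,\qquad \bar a(I)-\bar a([n])\to0,\qquad\frac{\operatorname{Area}(I)}{\operatorname{Area}([n])}\to\mu(S).$$

(Proof in A.3.)

The set $S$ need not be a cluster. It can be $\{\rho>t\}$ for any threshold $t$ giving positive mass. The densest and sparsest parts of the data therefore receive the same mean plot density, however large the contrast between them.

### 2.4 Local Minima Obey the Law up to Explicit Factors

Gradient descent need not find a near-optimal plot. Our last result assumes nothing about the data or the affinities, and uses only first- and second-order optimality.

Suppose the points of $A$ are drawn inside a disc of radius $R$, at distance at least $g>0$ from all other points. Define

$$\operatorname{leak}(A)=\Big(1+\frac Rg\Big)\frac n{|A|}\sum_{i\in A,\,j\notin A}(p_{ij}+q_{ij}),\qquad\bar w(A)=\frac1{|A|}\sum_{i\in A}\sum_jp_{j|i}w_{ij}.$$

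An isolated cluster is one whose leak is negligible. Also put $\kappa=Z\max_{ij}p_{ij}$.

**Theorem 3.** *Let $y$ be any local minimum of $\mathcal L$.*

1. *Every such set $A$ satisfies*
$$\max\Big\{1-\bar w(A),\ \frac1{1+\kappa}\Big\}-2\operatorname{leak}(A)\ \le\ \bar v(A)\ \le\ 2+4\operatorname{leak}(A).$$
2. *For every disc $B$, with concentric double $2B$,*
$$\sum_{y_i\in2B}v_i\ \ge\ \frac1{22(1+\kappa)}\sum_{y_i,y_j\in B}p_{j|i}.$$

(Proof in A.4.)

For example, an isolated cluster with $\bar w(A)\le1/2$ has **kernel area within a factor of two of $(n/Z)|A|$**, up to its leak.

Part 2 needs no gap. Suppose a fixed share of the neighbour mass of the points in $2B$ stays inside $B$. Then their mean plot density is at least a constant times $1/(1+\kappa)$.

All these quantities can be computed from the affinities and the plot. For uniform nearest-neighbour affinities, $\mathcal L\ge\sum p_{ij}\log(Zp_{ij})$ also gives $\kappa\le2e^{\mathcal L}$.

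**Conclusion.** t-SNE allots area by probability mass. The law is exact in the limits of Theorems 1 and 2, and holds up to explicit factors at local minima. The two discrete theorems concern averages over regions and measure area through t-SNE's own kernel. They do not assert pointwise uniformity or control convex hulls. We do not know the best constants in Theorem 3.

## A Proofs

### A.1 Proof of Lemma 1

Logarithmic attraction makes thin cuts almost free, a fact that [15] exploits for $d>m$. We use cuts to rescale different parts of the plot independently.

**A staircase map.** Fix $h>\tau>0$ and $\Lambda>0$. Let $s$ be continuous, equal to $\Lambda j$ on $[jh,(j+1)h-\tau]$ for each $j\in\mathbb Z$, and affine in between. Let $S_1$ apply $t\mapsto t+s(t)$ to every coordinate.

This map is bi-Lipschitz and never decreases distances. It satisfies $\det DS_1\ge1$ and $\|DS_1\|\le1+\Lambda/\tau$. Outside strips of width $\tau$, it translates the grid cube with index $\mathbf j$ by $\Lambda\mathbf j$.

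**Rescaling the squares.** Write $f=\rho_Y$, which has bounded support. Let $f_h$ be its average on each grid square, and fix $\eta>0$.

For large $\Lambda$, the translates of the finitely many squares meeting the support are far apart. There is then a bi-Lipschitz map $S_2$, independent of $\tau$, that dilates each translate about its centre by the corresponding value of $(f_h+\eta)^{1/2}$. To build it, use radial piecewise linear maps in disjoint discs and the identity elsewhere.

For $S=S_2\circ S_1$, the chain rule and a change of variables give

$$\mathcal E[S\circ T]\le\mathcal A[T]+\int f\log\|DS\|^2+\log\int\frac{f^2}{|\det DS|}.$$

The chain rule holds almost everywhere because $T$ pushes $\rho$ to a density.

Off the strips, $\|DS\|^2=\det DS=f_h+\eta$ on the support of $f$. On the strips, $\|DS\|\le C/\tau$ and $|\det DS|\ge c>0$, with constants independent of $\tau$. By Cauchy–Schwarz, the strips have $f$-mass $O(\sqrt\tau)$. Letting $\tau\to0$ yields

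$$\inf_S\mathcal E[S\circ T]\le\mathcal A[T]+\int f\log(f_h+\eta)+\log\int\frac{f^2}{f_h+\eta}.$$

Along dyadic $h\to0$, we have $f_h\to f$ in $L^2$ and almost everywhere. The last integral tends to $\int f^2/(f+\eta)\le1$. Letting $\eta\to0$ then leaves

$$\mathcal A[T]+\int f\log f=\mathcal E[T]-\mathbb E[-\log v].$$

Finally, $\mathbb E[-\log v]=\mathrm{KL}(\rho\,\|\,v\rho)$, so Pinsker's inequality gives the second claim. ∎

### A.2 Proof of Theorem 1

**An exact decomposition.** Let $d=m=2$. In complex notation, a linear map is $e\mapsto\alpha e+\beta\bar e$. By the mean value property, the circular mean of $\log|\alpha e+\beta\bar e|$ is

$$\log\max(|\alpha|,|\beta|)=\log\frac{\sigma_1+\sigma_2}2.$$

Put $J=|\det DT|=\sigma_1\sigma_2$. The image of $\{J=0\}$ is null, so admissibility gives $J>0$ almost everywhere. Formula (1) becomes $\rho_Y(y)=\sum_{Tx=y}\rho(x)/J(x)$. Thus, almost everywhere,

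$$u:=\frac{J\cdot(\rho_Y\circ T)}{\rho}\ge1,\qquad\chi:=\frac{(\sigma_1+\sigma_2)^2}{4\sigma_1\sigma_2}\ge1.$$

The definitions give

$$\log J-\log\rho+\log\|\rho_Y\|_2^2=\log u-\log v.\tag{2}$$

Here $\log v$ is integrable, since $\rho_Y\in L^2$ has bounded support. Using $\mathcal A[T]=\mathbb E\log(\chi J)$ and $\mathbb Ev=1$, we obtain

$$\mathcal E[T]=\int\rho\log\rho+\mathbb E\log\chi+\mathbb E\log u+\mathbb E[v-1-\log v].\tag{3}$$

The last three terms are nonnegative. They penalize shear, overlap and non-uniformity, respectively.

**Part 1.** Equation (3) gives the lower bound. Lemma 1 applied to the identity map gives the matching upper bound.

**Part 2.** Let $D=\mathbb E[-\log v]$. By (3), $\mathbb E\log u+D\le\varepsilon$. By Pinsker's inequality,

$$\mathbb E|\log v|=D+2\,\mathbb E(\log v)_+\le D+\mathbb E|v-1|\le D+\sqrt{2D}.$$

Now apply (2).

**Part 3.** By (3), $T$ is a minimizer exactly when $\chi=u=v=1$ almost everywhere. In that case $J$ is a constant multiple of $\rho$, the density $\rho_Y$ is bounded, and $T$ is injective outside a null set.

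We use the following consequence of [17, Lemmas 2.4 and 2.13]. Suppose a Lipschitz map $\bar\Omega\to\mathbb R^2$ is injective outside a null set, and preimages of discs of radius $r$ have measure at most $Cr^2$. Then it is injective on $\Omega$.

The preimage bound holds here because $\rho_Y$ is bounded above and $\rho$ is bounded below. By invariance of domain, $T$ is a homeomorphism onto an open set. Since $\Omega$ is connected, $\det DT$ has one sign almost everywhere.

As $\sigma_1=\sigma_2$, either $T$ or $\bar T$ satisfies the Cauchy–Riemann equations almost everywhere. It is holomorphic by Weyl's lemma. After rescaling, it is an injective $F$ with $|F'|^2=\rho$.

Conversely, such an $F$ has bounded derivative, so it is Lipschitz on $\Omega$. It has $\chi=u=v=1$, as does its composition with any similarity. Uniqueness follows because $|F'|$ determines $F'$ up to a constant of modulus one.

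**Dimensions $d=m\ge3$.** Take $T=S_1$ from A.1. Its attraction is $O(\tau\log(1/\tau))$ as $\tau\to0$. Moreover,

$$|S_1x-S_1x'|^{-2}\le|x-x'|^{-2},$$

and the right side is integrable on $\Omega^2$. Let $\tau\to0$ and then $\Lambda\to\infty$. By dominated convergence, only pairs in a common cube contribute, so

$$\inf\mathcal E\le\log\iint_{|x-x'|\le h\sqrt d}\frac{\rho(x)\rho(x')}{|x-x'|^2}\,dx\,dx'\le\log(Ch^{d-2}).$$

This tends to $-\infty$ as $h\to0$.

No admissible map has energy $-\infty$. Its range is bounded, so $\mathcal R>-\infty$. Also $\mathcal A\ge\frac2d\mathbb E\log|\det DT|-C_d$, which is finite because $|\det DT|\ge\rho/(\rho_Y\circ T)$. ∎

### A.3 Proof of Theorem 2

We show that no region can be plotted at a lower cost per point than the whole sample. A region with $\bar v\ne1$ would violate this after its normalization is changed. The proof uses partitioning in the tradition of [19] and an energy comparison in the spirit of [21].

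Constants $C$ depend only on $d$ and $k$. Asymptotic statements hold in probability. Write $\mathcal L^*=\inf\mathcal L$.

**Step 1: an additive form of the loss.** Let $W_{ij}=np_{ij}\in[0,1]$ and

$$\phi(W,K)=W\log(W/K)-W+K\ge0.$$

For $\theta>0$, planar points $z$, and $A\subset[n]$, define

$$K_{ij}=\frac1{\theta+|z_i-z_j|^2},\qquad H_\theta(A;z)=\sum_{i,j\in A}\phi(W_{ij},K_{ij}),\qquad F_\theta(A)=\inf_zH_\theta(A;z).$$

Since $\phi\ge0$, the function $F_\theta$ is superadditive on disjoint sets. For $z=\sqrt\theta\,y$ and $t=Z/(n\theta)$,

$$H_\theta([n];z)=n\big(\mathcal L(y)+t-1-\log t\big).\tag{4}$$

Thus $F_\theta([n])\ge n\mathcal L^*$ for all $\theta$. The choice $\theta=Z/n$ gives $K_{ij}=nq_{ij}$ and $H_\theta([n];z)=n\mathcal L(y)$.

**Step 2: an ordering with few long edges.** Let $\alpha=1/\max(d,2)$, viewing the data in $\mathbb R^2$ if $d=1$. Let $B_i$ be the closed ball about $x_i$ reaching its $k$th neighbour.

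The sphere separator theorem and the bounded-overlap lemma for nearest-neighbour balls [18] give the following. For any $M$ of these balls, some sphere meets at most $CM^{1-\alpha}$ of them and has at most $(1-c_d)M$ of them entirely on each side, where $c_d>0$.

Given $A$, split its points according to the side of this sphere on which they lie. Recurse until the sets have constant size. Above a constant threshold, sizes decrease geometrically. List the leaves in order to obtain a bijection $\pi:A\to[|A|]$.

An edge from $i$ is cut only if $B_i$ meets the sphere. A split of $M$ points therefore cuts $W$-mass at most $CM^{1-\alpha}$. Charge $CM^{-\alpha}$ to each of those points. For $t$ above the threshold, a pair with $|\pi_i-\pi_j|\ge t$ is cut in a set of size at least $t$. Summing the geometric charges gives

$$\sum_{i,j\in A}W_{ij}\,\mathbf 1\{|\pi_i-\pi_j|\ge t\}\le C|A|\,t^{-\alpha}\qquad(t\ge1).\tag{5}$$

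For smaller $t$, this follows from $\sum_{i,j\in A}W_{ij}\le|A|$.

Take $z_i=(\pi_i,0)$ and use $\phi(W,K)\le W\log(1/K)+K$. With $\theta=1$, (5) gives $\mathcal L^*\le C_1$. Set $\theta_0=4ke^{C_1+1}$. The same construction gives

$$0\le F_\theta(A)\le C|A|\qquad(0<\theta\le\theta_0).\tag{6}$$

At most $2nk$ entries of $p$ are nonzero, so $\mathcal L(y)\ge\log(Z/(2nk))$. Our plots therefore satisfy $Z/n\le\theta_0/2$ with probability tending to one.

**Step 3: compression and gluing.** Take a configuration of at most $M$ points. In each coordinate, shorten every gap longer than $G$ between consecutive values to length $G$. The result fits in a square of side $MG$. No distance increases, and every distance that changes remains at least $G$. Each term $\phi$ thus increases by at most $G^{-2}$. This has two consequences.

*(a) For each fixed number of points, the functions $W\mapsto F_\theta$ with $0<\theta\le\theta_0$ are uniformly bounded and equicontinuous on symmetric arrays with entries in $[0,1]$.*

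Boundedness follows by taking $z_i=(i,0)$. For any prescribed accuracy, compression gives near-minimizers whose $K_{ij}$ are bounded below, uniformly in $W$ and $\theta$. Their bounded energy also bounds $K_{ij}$ above. On the resulting compact set, $\phi$ is uniformly continuous. This proves (a).

*(b) If a partition $\mathcal P$ of $[n]$ cuts $W$-mass $\delta n$, then for all integers $M\ge2$ and all $\theta\le\theta_0$,*

$$F_\theta([n])\le\sum_{A\in\mathcal P}F_\theta(A)+Cn(\delta+M^{-\alpha})\log M.\tag{7}$$

To prove this, divide the ordering $\pi$ of $[n]$ into blocks of length $M$. A random shift of the blocks cuts a pair with probability $\min(1,|\pi_i-\pi_j|/M)$. By (5), some shift cuts mass at most $CnM^{-\alpha}$.

Intersect these blocks with $\mathcal P$. By superadditivity, the resulting pieces have total $F_\theta$ at most $\sum_{\mathcal P}F_\theta(A)$. Using $G=M$, draw each piece $P$ in $[0,M^2]^2$ at cost at most $F_\theta(P)+2|P|/M$. Translate it horizontally by $2M^2\min_{i\in P}\pi_i$.

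For each $i$, the sum of $K_{ij}$ over other pieces is at most $2M\sum_{t\ge1}(M^2t)^{-2}\le4M^{-3}$. For $i,j$ in different pieces,

$$\log(1/K_{ij})\le C\log M+C\log_+(|\pi_i-\pi_j|/M).$$

By (5), the $W$-weighted sum of the last term is at most $CnM^{-\alpha}$. Adding these costs proves (7).

**Step 4: a local law of large numbers.** Independently mark each point as a *centre* with probability $\eta$. Call a bounded measurable statistic $\xi_i$ of $x_i$ and the marked sample *local* if it has two properties:

- It is invariant under translations and dilations.
- At a point added at the origin to a unit-rate marked Poisson process, it is almost surely unaffected by changes outside some finite random radius.

Write $\langle\xi\rangle$ for its mean in that Poisson model. Then, as in [20],

$$\frac1n\sum_{i\in I}\xi_i\to\mu(S)\langle\xi\rangle.\tag{8}$$

Indeed, let $x$ be a Lebesgue point with $\rho(x)>0$, and rescale the other sample points about $x$ by $(n\rho(x))^{1/d}$. On every bounded window, they converge in total variation to the unit-rate Poisson process. At two distinct such points, the convergence is joint and the limits are independent. Dominated convergence now gives the first two moments of the left side of (8), which proves it.

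Partition the sample by nearest centre, and let $C_i$ be the cell containing $i$. Poisson–Voronoi cells are almost surely bounded and determined by a bounded window. Hence bounded functions of the weighted graph on $C_i$ are local.

The statistic $b_i=\sum_{j\notin C_i}p_{j|i}$ is also local, and $\langle b\rangle\to0$ as $\eta\to0$. To see this, consider the difference between the distances from the origin to its two nearest centres. It grows like $\eta^{-1/d}$, while the law of the $k$-neighbour radius does not depend on $\eta$. Once the difference exceeds twice that radius, $b=0$.

Finally, only $o(n)$ indices $i$ have a cell-mate or neighbour on the other side of the partition $\{I,I^c\}$. This follows by Lebesgue differentiation of $\rho\mathbf 1_S$ and $\rho\mathbf 1_{S^c}$: at $\mu$-almost every point, a rescaled window contains no point of the other side with probability tending to one.

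**Step 5: no region is cheaper than the whole.** Let $\mathcal P$ consist of the cells intersected with $I$ and with $I^c$. Put $\psi(\theta)=\langle F_\theta(C_i)/|C_i|\rangle$. By (6) and (8),

$$\sum_{A\in\mathcal P,\ A\subset I}F_\theta(A)=|I|\psi(\theta)+o(n),\tag{9}$$

and likewise for $I^c$.

The error is uniform in $\theta\le\theta_0$. On cells of bounded size, (a) and Arzelà–Ascoli reduce the claim to finitely many statistics. Larger cells contain an arbitrarily small fraction of the points, and (6) controls their contribution.

Combining (7), (9) and $F_\theta([n])\ge n\mathcal L^*$ gives

$$\psi(\theta)\ge\mathcal L^*-C(\langle b\rangle+M^{-\alpha})\log M-o(1).$$

By superadditivity, $F_\theta(I)$ is at least the sum in (9). Let $n\to\infty$, then $\eta\to0$, then $M\to\infty$. We obtain

$$\inf_{\theta\le\theta_0}F_\theta(I)\ge|I|\mathcal L^*-o(n),\tag{10}$$

and likewise for $I^c$.

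**Step 6: equal densities.** For the given plot, take $\theta=Z/n$ and $z=\sqrt\theta\,y$. Its total energy is $n\mathcal L^*+o(n)$. Call a pair *crossing* if it joins $I$ to $I^c$. By (10) and $\phi\ge0$,

$$H_\theta(I;z)=|I|\mathcal L^*+o(n),\qquad\sum_{\rm crossing}\phi(W,K)=o(n).\tag{11}$$

Only $o(n)$ crossing pairs have $W>0$. Since $\phi(W,K)\ge K/2-W\log2$, we also have $\sum_{\rm crossing}K=o(n)$.

Let $V=\sum_{i,j\in I}K_{ij}$ and $N=\sum_{i,j\in I}W_{ij}=|I|+o(n)$. For $t\in[1/2,2]$, replacing $(\theta,z)$ by $(\theta/t,z/\sqrt t)$ multiplies $K$ by $t$ and keeps $\theta/t\le\theta_0$. By (10) and (11), the resulting change in $H_\theta(I;z)$ satisfies

$$(t-1)V-N\log t\ge-o(n).$$

Taking fixed values of $t$ arbitrarily close to $1$ on both sides gives $V=|I|+o(n)$. Therefore $\sum_{i\in I}v_i=|I|+o(n)$. This proves the first and third limits.

**Step 7: equal neighbourhood areas.** We have $a_i=-\log\theta-\sum_jp_{j|i}\log K_{ij}$. Crossing pairs contribute $o(n)$ to the sum of the last term over $I$. This follows from $p_{j|i}\le2W_{ij}$ and

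$$W|\log K|\le|W\log W|+\phi(W,K)+W+K.$$

Consequently,

$$\sum_{i\in I}a_i=-|I|\log\theta+H_\theta(I;z)+N-V-\sum_{i,j\in I}W_{ij}\log W_{ij}+o(n).$$

The statistic $h_i=\sum_jp_{j|i}\log W_{ij}$ lies in $[-\log(2k),0]$ and is local. By (8), the last sum equals $|I|\langle h\rangle+o(n)$. Hence

$$\bar a(I)=-\log\theta+\mathcal L^*-\langle h\rangle+o(1).$$

The same formula holds for $S=\mathbb R^d$, which proves the second limit. ∎

### A.4 Proof of Theorem 3

**Optimality conditions.** Identify the plane with $\mathbb C$, and perturb $y_i$ to $y_i+tX_i$. For each pair, write $\Delta=y_i-y_j$ and $\delta=X_i-X_j$, and drop the indices on $p,q,w$. Note that $w|\Delta|^2=1-w$.

The first derivative of the loss vanishes, so

$$\sum(p-q)\,w\operatorname{Re}(\bar\Delta\delta)=0.\tag{12}$$

The second derivative is nonnegative, and $(\log Z)''\le Z''/Z$. Hence

$$\sum(p-q)w|\delta|^2-2\sum(p-2q)w^2\big(\operatorname{Re}\bar\Delta\delta\big)^2\ge0.$$

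Substituting $2(\operatorname{Re}\bar\Delta\delta)^2=|\Delta|^2|\delta|^2+\operatorname{Re}(\bar\Delta^2\delta^2)$ gives

$$\sum(p-2q)w^2\operatorname{Re}(\bar\Delta^2\delta^2)\le\sum\big[pw^2+qw(1-2w)\big]|\delta|^2.\tag{13}$$

Move a single point in the directions $1$ and $\mathrm i$, and add the two inequalities. The left sides cancel, so for every $i$,

$$\sum_jq_{ij}w_{ij}(2w_{ij}-1)\le\sum_jp_{ij}w_{ij}^2.\tag{14}$$

**Part 1.** Centre the enclosing disc at the origin and put $\gamma=R/g$. Write $\sum_A$ for sums over pairs inside $A$. Let $c_p$ and $c_q$ be the sums of $p_{ij}$ and $q_{ij}$ over $i\in A$, $j\notin A$, and let $c=c_p+c_q$. Then

$$\frac{|A|}n-2c_p\le\sum_Ap\le\frac{|A|}n,\qquad\frac{|A|}n\,\bar v(A)=\sum_Aq+c_q.$$

Use $X_i=y_i\mathbf 1_{i\in A}$ in (12). A pair with exactly one end in $A$ has $w|\Delta||\delta|\le\gamma$, so

$$\Big|\sum_A(p-q)(1-w)\Big|\le2\gamma c.\tag{15}$$

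It follows that

$$\sum_Aq\ge\frac{|A|}n-\sum_Apw-2(1+\gamma)c.$$

We have both $\sum_Apw\le|A|\bar w(A)/n$ and $pw=Zpq\le\kappa q$. These give the two lower bounds.

For the upper bound, sum (14) over $i\in A$ and use $w(1-2w)\le1/8$:

$$\sum_Aqw(2w-1)\le\sum_Apw^2+c_p+c_q/8.$$

Also,

$$2(1-w)+2w(2w-1)=1+(1-2w)^2\ge1.$$

Combining these two facts with (15) gives

$$\sum_Aq+c_q\le2\sum_Ap(1-w+w^2)+(4\gamma+2)c\le\frac{2|A|}n+4(1+\gamma)c.$$

This is the upper bound.

**Part 2.** We sum (13) over three conformal vector fields, a device familiar from stability arguments in geometry [22]. Let $B$ have centre $0$ and radius $r$. Define

$$N(y)=\Big(y,\ r-\frac{y^2}{4r},\ \mathrm i\Big(r+\frac{y^2}{4r}\Big)\Big)\in\mathbb C^3.$$

Direct expansion gives

$$\sum_lN_l(y)N_l(y')=-\tfrac12(y-y')^2.$$

Let $\zeta(y)=\min\{1,(2-|y|/r)_+\}$, and use the perturbations $X_i^{(l)}=\zeta(y_i)N_l(y_i)$ for $l=1,2,3$. Their differences satisfy

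$$\sum_l\delta_l^2=\zeta(y_i)\zeta(y_j)\Delta^2.\tag{16}$$

With $t=|y|/r$, we have $|N|=\sqrt2\,r(1+t^2/4)$ and $|N'|\le1+t^2/4$. The derivative of $\zeta N$ thus has norm at most $5/4$ for $t\le1$. For $1\le t\le2$, its norm is at most

$$(1+t^2/4)(2+\sqrt2-t).$$

This expression decreases in $t$ and is below $\sqrt{10}$ at $t=1$. Therefore $\sum_l|\delta_l|^2\le10|\Delta|^2$. This sum vanishes unless one end of the pair lies in $2B$.

Summing (13) over $l$ and applying (16) gives

$$\sum(p-2q)\,\zeta(y_i)\zeta(y_j)(1-w)^2\le20\sum_{y_i\in2B}\sum_j(pw+q).$$

Move the term containing $2q$ to the right. Since $p\le p(1-w)^2+2pw$, we conclude that

$$\sum_{y_i,y_j\in B}p_{ij}\le22\sum_{y_i\in2B}\sum_j(pw+q)\le\frac{22(1+\kappa)}n\sum_{y_i\in2B}v_i.$$

Multiplying by $n$ proves the claim. ∎
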